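# Thermodynamic cost of learning at the information speed limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kobayashi and Dechant showed that a drift budget limits how fast a stochastic learner gains Fisher information. We determine how much entropy a learner must produce to stay near this limit for an entire run. We consider smooth, autonomous, overdamped diffusions of any dimension, in which $k$ data-generating parameters act through the drift with a uniformly bounded budget. A fraction $0.8145\ldots$ of the integrated budget can be collected without dissipation, and no more. For $\delta$ bounded away from this threshold, the least entropy production needed to collect a fraction $1-\delta$ is of order $k\ln[1+1/(k\delta)]$, with sharp prefactor $1/2$ as $k\delta\to0$. The cost does not depend on the length of the run, and its order stops growing with the number of parameters once $k$ exceeds $1/\delta$. For a learner that starts in its steady state, the cost is of order $\delta^{-2}$. Explicit learners match all the lower bounds.

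---

*Introduction.*—A learner compresses a stream of data into its present state. For stochastic gradient descent (SGD) in the diffusion approximation [1], Kobayashi and Dechant [2] measured the quality of this compression by the Fisher information that the weights carry about the data-generating parameters. They bounded its growth rate by an information budget and showed that each mode of a linear regression model touches the bound at one instant. That instant is free, since it occurs even in equilibrium. A statistically efficient learner, however, has to stay near the bound throughout training. Reference [2] does not address what this costs.

Existing thermodynamic bounds concern other quantities. Information thermodynamics limits the Shannon information shared by a learner and its environment [3,4]. More recent inequalities constrain the transport of the weight distribution [5], the tracking error of Markov networks [6], and the performance of stochastic classifiers [7]. The closest work is on cellular sensing. Lang *et al.* [8] found that ring-shaped receptors need energy to approach maximum-likelihood accuracy, and conjectured that energy limits statistical efficiency in general. Harvey *et al.* [9] treated arbitrary receptor networks. Both take the device that integrates the signal over time as given. Govern and ten Wolde [10] studied that device for linear networks.

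Here we optimize over the whole learner, including its dimension, its nonlinear dynamics and its initial distribution. The learner is a smooth overdamped diffusion with no externally imposed schedule, and $k$ data-generating parameters act on its drift with a uniformly bounded budget. For small $\delta$, we prove that the least entropy production compatible with losing less than a fraction $\delta$ of the budget is

$$
\Sigma_*(k,\delta)\asymp k\ln\Big(1+\frac1{k\delta}\Big). \tag{1}
$$

We also find the sharp prefactor as $k\delta\to0$, the exact loss below which dissipation becomes necessary, and the larger cost paid by a learner that starts in its steady state.

*Autonomous learning dynamics.*—A *learner* is a diffusion

$$
d\theta_t=[a(\theta_t)+B(\theta_t)V(\theta_t)^\top Z]\,dt+B(\theta_t)\,dW_t,\qquad VV^\top\preceq I_k, \tag{2}
$$

whose initial density $p_0$ does not depend on $Z\in\mathbb R^k$. The state has finitely many coordinates, some of which may be angles. The matrix $D=BB^\top$ may be singular. All quantities are evaluated at the reference value $Z=0$, where $p_t$ is the density, $L$ the generator and $P_t=e^{tL}$.

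We assume the following regularity. Let $\mathcal P$ be the class of smooth functions that, together with all their derivatives, grow at most polynomially. The coefficients belong to $\mathcal P$, the process does not explode, and $p_t$ is a positive Schwartz function. The backward equation preserves $\mathcal P$ and the Fokker–Planck equation preserves the Schwartz class, both smoothly in time. Standard flow estimates [11] give these preservation properties when $B$, $\nabla a$ and all their derivatives are bounded. They also give them for linear dynamics modulated by a freely diffusing, rotating angle. These cases cover all our examples.

Let $\mathcal F_t$ be the Fisher information matrix of $\theta_t$ about $Z$. Since $D$ does not depend on $Z$, the speed limit of Ref. [2] contains only the drift budget and gives $\frac{d}{dt}\operatorname{tr}\mathcal F_t\le k$. We define the *efficiency* of a run of length $T$ by

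$$
\eta=\frac{\operatorname{tr}\mathcal F_T}{kT}\le1 . \tag{3}
$$

The condition $VV^\top\preceq I_k$ bounds the budget at every state. For SGD with fresh mini-batches it follows from the Cramér–Rao inequality for the mini-batch gradient, once $Z$ is scaled so that the data supply unit Fisher information per unit time.

The entropy production, in units of $k_B$, is [12]

$$
\Sigma=\int_0^T\sigma_t\,dt,\qquad \sigma_t=2\langle|u_t|^2\rangle_t,\qquad p_tBu_t=j_t:=ap_t-\tfrac12\nabla\!\cdot(Dp_t). \tag{4}
$$

Here $\langle\cdot\rangle_t$ is the average over $p_t$, and $u_t$ is the solution of least norm. We set $\sigma_t=\infty$ if no solution exists. For a physical system $\Sigma$ is the dissipation, and for SGD it measures the irreversibility of the weight dynamics.

Rescaling time and $Z$ leaves $\eta$ and $\Sigma$ unchanged, so we set $T=1$. Matrix norms $|\cdot|$ are Frobenius norms, and $c,C$ denote positive constants.

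*Cost of saturating the speed limit.*—Let $\Sigma_*(k,\delta)$ be the infimum of $\Sigma$ over all learners with $\eta>1-\delta$. Let $\Sigma_{\rm st}(k,\delta)$ be the same infimum over learners whose $p_0$ is stationary. Define

$$
\eta_c=\max_{\lambda>0}\frac{2(1-e^{-\lambda})^2}{\lambda}=0.8145\ldots,\qquad \delta_c=1-\eta_c . \tag{5}
$$

**Theorem 1.** *Fix $\delta_1<\delta_c$. There are constants $c,C$, depending only on $\delta_1$, such that for all $k\ge1$ and $0<\delta\le\delta_1$,*

$$
c\,k\ln\Big(1+\frac1{k\delta}\Big)\le\Sigma_*(k,\delta)\le C\,k\ln\Big(1+\frac1{k\delta}\Big). \tag{6}
$$

*As $k\delta\to0$, uniformly in $k$,*

$$
\Sigma_*(k,\delta)=\Big(\frac12+o(1)\Big)\,k\ln\frac1{k\delta}. \tag{7}
$$

**Theorem 2.** *Every learner satisfies*

$$
\sqrt\eta\le\sqrt{\eta_c}+15\,\Sigma^{1/8}. \tag{8}
$$

*For every $k$, some stationary learner has $\eta=\eta_c$ and $\Sigma=0$.*

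**Theorem 3.** *Fix $\delta_1<\delta_c$. For all $k\ge1$ and $0<\delta\le\delta_1$, one has $c\,\delta^{-2}\le\Sigma_{\rm st}(k,\delta)\le C\,\delta^{-2}$, with constants depending only on $\delta_1$.*

The learner in Theorem 2 is the stationary process $d\theta=(Z-\lambda\theta)\,dt+dW$, whose efficiency is the ratio in Eq. (5). This number is classical as the efficiency of an RC filter relative to a matched filter [13]. The theorem shows that neither nonlinearity nor additional variables can improve on it without dissipation.

*Derivation of the lower bound.*—An efficient learner must contain a quantity that spreads like a Brownian motion. We show that under autonomous dynamics this spreading requires a probability current. We may assume $\Sigma<\infty$.

Put $\tilde V=(V,(I-VV^\top)^{1/2})$ and $X_t=\int_0^t\tilde V\,d(W,W')$, where $W'$ is an independent Wiener process. Then $X$ is a standard Brownian motion in $\mathbb R^k$. By Girsanov's formula, the score of $\theta_1$ is $s(\theta_1)=\langle X_1|\theta_1\rangle$. Hence

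$$
k(1-\eta)=\min_f\big\langle|X_1-f(\theta_1)|^2\big\rangle . \tag{9}
$$

If $\eta>1-\delta$, we can choose a smooth, compactly supported readout $f$ with mean square error below $x:=k\delta$ and with $\|f\|^2:=\langle|f|^2\rangle_1\le k$.

Set $g_t=P_{1-t}f$ and $J_t=(\nabla g_t)B$. The martingale $G_t=g_t(\theta_t)$ obeys $dG=J\,dW$. Write $(J_t,0)=\tilde V+\Delta_t$ and $e_t=\langle|\Delta_t|^2\rangle_t$. Since $G-X$ is a martingale,

$$
\langle|G_t-X_t|^2\rangle\le k\delta,\qquad \int_0^1e_t\,dt\le x . \tag{10}
$$

For a bounded vector-valued $q\in\mathcal P$, integration by parts gives

$$
\langle q\cdot Lg_t\rangle_t=\langle q\cdot J_tu_t\rangle_t-\tfrac12\big\langle\operatorname{tr}[(\nabla q)BJ_t^\top]\big\rangle_t . \tag{11}
$$

Autonomy controls the left-hand side through the two-time inequality

$$
(1-t)\,|\langle q\cdot Lg_t\rangle_t|\le\sup|q|\,\Big[\frac{\|f\|}2+\int_t^1\langle|J_\tau u_\tau|\rangle_\tau\,d\tau\Big], \tag{12}
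$$

which is proved in the End Matter. Its case of constant $q$ corresponds to the uncertainty relation for relaxation processes [14,15]. The general case pairs a forward with a backward martingale, in the spirit of Ref. [16].

Fix $0<\varepsilon\le1/10$. Choose a smooth odd function $\chi$, constant near $\pm\infty$, with $0\le\chi'\le1$, $|\chi''|\le1$ and $\langle\chi'(N)\rangle\ge1-\varepsilon$ for standard normal $N$. Let $R=R(\varepsilon)\ge1$ bound $|\chi|$, and take $q^i=\chi(g_t^i/\sqrt t)$. We estimate the three terms of Eq. (11).

The rows of $\tilde V$ are unit vectors, so $|J^i|^2\ge1-2|\Delta^i|$. Therefore

$$
\chi'(G^i/\sqrt t)\,|J^i|^2\ge\chi'(X^i/\sqrt t)-|G^i-X^i|/\sqrt t-2|\Delta^i| .
$$

The averaged trace in Eq. (11) is thus at least $(k/\sqrt t)\,[1-\varepsilon-\sqrt{\delta/t}-2\sqrt{e_t/k}]$.

Next, $|J^\top q|\le|G_t|/\sqrt t+R\sqrt k\,|\Delta_t|$. The Cauchy–Schwarz inequality, used as in short-time uncertainty relations [17], gives

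$$
\langle q\cdot J_tu_t\rangle_t\le\sqrt{k\sigma_t/2}\,\big(1+\sqrt{\delta/t}+R\sqrt{e_t}\big).
$$

Finally, $|Ju|\le(1+|\Delta|)|u|$, so the integral in Eq. (12) is at most $(1+\sqrt x)\sqrt{\Sigma/2}$.

With $\Lambda=1+(1+\sqrt x)\sqrt{2\Sigma/k}$, the three estimates combine to

$$
1-\varepsilon-\sqrt{\frac\delta t}-2\sqrt{\frac{e_t}k}\le\sqrt{\frac{2t\sigma_t}k}\Big(1+\sqrt{\frac\delta t}+R\sqrt{e_t}\Big)+\frac{R\Lambda\sqrt t}{1-t}.
$$

Put $t_1=(\varepsilon/2R\Lambda)^2$. For almost every $t\in[\delta/\varepsilon^2,t_1]$ with $e_t\le\varepsilon^2k$, we conclude that

$$
\sigma_t\ge\frac k{2t}\Big(\frac{1-5\varepsilon}{1+\varepsilon+R\sqrt{e_t}}\Big)^2 . \tag{13}
$$

An accurate learner therefore dissipates at a rate of about $k/2t$ or more. It can lower this rate only by spending the error allowance in Eq. (10). The End Matter integrates Eq. (13) to obtain the lower bounds of Theorem 1.

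*Free integrator.*—The simplest accurate learner is $d\theta=Z\,dt+dW$ with $\theta_0\sim\mathcal N(0,\delta I_k)$. It has

$$
\eta=\frac1{1+\delta},\qquad \Sigma=\frac k2\ln\Big(1+\frac1\delta\Big). \tag{14}
$$

This attains Eq. (7) for fixed $k$, but its cost is proportional to $k$.

*Integrator with radial noise.*—The current of the free integrator is purely radial. Extra noise in that direction makes the current cheaper while corrupting only one of the $k$ directions. For $k\ge10$ and $\delta\le1/10$, put $b=\min(k\delta,1)$ and $r=|\theta|^2/k$, and consider

$$
d\theta=Z\,dt+dW+\frac{\sqrt{\delta b}\;\theta}{(r+\delta)^{3/4}(r+b)^{3/4}}\,dW^0 . \tag{15}
$$

Here $W^0$ is an independent scalar Wiener process. The initial state is $\theta_0=\sqrt{\delta\zeta}\,N$, with $N\sim\mathcal N(0,I_k)$ and an independent $\zeta$ uniform on $[1/2,3/2]$. Section S.I proves that

$$
\eta\ge1-5\delta,\qquad \Sigma\le\frac k2\ln\frac1b+C\min\Big(k,\frac1\delta\Big)+C\ln\frac1\delta . \tag{16}
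$$

Equations (14) and (16) give the upper bounds of Theorem 1.

*Basis-function regression with a cyclic input.*—A stationary learner receives no signal marking the start of the run. It can still be efficient if it maintains a sliding window. We take an angle $\phi\in\mathbb R/\mathbb Z$ and, for each component of $Z$, a weight vector obeying

$$
d\phi=dt+\frac{\sqrt2}{n}\,dW^0,\qquad d\theta=\Psi(\phi)\Big[Z\,dt+dW-\tfrac12\Psi(\phi)^\top\theta\,dt\Big]. \tag{17}
$$

This is online least squares at a constant learning rate, with basis functions $\Psi$ and input $\phi$. For a suitable Fourier basis, Sec. S.II shows that $\Sigma=n^2$ and $\eta\ge1-C/n$. The choice of coupling is inspired by impedance-matched comb memories [18].

*Discussion.*—The cost in Eq. (1) is a cost of autonomy. With an external schedule of Robbins–Monro type [19], the process

$$
d\theta=-\frac{\theta\,dt}{2(t+\delta)}+\frac{Z\,dt+dW}{\sqrt{t+\delta}},\qquad\theta_0\sim\mathcal N(0,I_k),
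$$

has $\eta=1/(1+\delta)$ and no probability current. Theorem 1 says that a diffusive device that generates such a schedule internally must pay for it. Many parameters can share the payment, and for $k\gg1/\delta$ the cost per parameter tends to zero. In that regime Eq. (1) reads $\delta\,\Sigma\gtrsim1$. This has the form of a thermodynamic uncertainty relation [20], with the lost fraction of Fisher information in place of the relative variance of a current.

Within our class of learners, the results confirm the expectation of Ref. [8] that dissipation limits statistical efficiency. The relevant resource here is the total dissipation of the run. The receptor models of Ref. [8] instead pointed to dissipation per sample.

We have not determined the optimal constants for $k\delta\gtrsim1$ or for stationary learners. The theorems concern local estimation through the drift of an overdamped diffusion. They do not cover a $Z$-dependent noise covariance, inertial variables, jump processes or discrete-time updates.

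## End Matter

*Proof of the two-time inequality.*—For $\tau\ge t$, let $q_\tau(\theta)=\langle q(\theta_t)\,|\,\theta_\tau=\theta\rangle$. Then $|q_\tau|\le\sup|q|$. Both $q_\tau p_\tau$ and $p_\tau$ are Schwartz solutions of the Fokker–Planck equation. Consequently $q_\tau$ is smooth, $p_\tau\nabla q_\tau$ decays rapidly, and

$$
\partial_\tau(|q_\tau|^2p_\tau)=L^\dagger(|q_\tau|^2p_\tau)-|(\nabla q_\tau)B|^2p_\tau .
$$

Integrating this against cutoffs that increase to one, and applying the Itô isometry to $G$, gives

$$
\int_t^1\langle|(\nabla q_\tau)B|^2\rangle_\tau\,d\tau\le\sup|q|^2,\qquad\int_0^1\langle|J_\tau|^2\rangle_\tau\,d\tau\le\|f\|^2 . \tag{18}
$$

Because $L$ does not depend on time, $Lg_t=P_{\tau-t}Lg_\tau$. Hence

$$
\langle q\cdot Lg_t\rangle_t=\langle q_\tau\cdot Lg_\tau\rangle_\tau\qquad\text{for every }\tau\in[t,1].
$$

Apply Eq. (11) at time $\tau$ with $q_\tau$, which the decay just noted permits. Integrate over $\tau$, and bound the trace term by Cauchy–Schwarz and Eq. (18). This proves Eq. (12) for every smooth, compactly supported $f$.

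For constant $q$ the trace term vanishes. Take $q=1$, a scalar $f$ with $|f|\le1$, and the interval $[0,t]$ in place of $[t,1]$. This gives $t\,|\langle Lf\rangle_t|\le\sqrt{\Sigma/2}$, so that

$$
t\,\|\partial_tp_t\|_{L^1}\le\sqrt{\Sigma/2}. \tag{19}
$$

*Lower bounds in Theorem 1.*—First let $x=k\delta$ be small, and put $t_0=xR^2/\varepsilon^2\ge\delta/\varepsilon^2$. By Eq. (10), the set of times with $e_t>\varepsilon^2/R^2$ has measure at most $t_0$. It therefore contributes at most $1$ to $\int_{t_0}^{1}dt/t$. Equation (13) gives

$$
\Sigma\ge\frac k2\Big(\frac{1-5\varepsilon}{1+2\varepsilon}\Big)^2\Big(\ln\frac{t_1}{t_0}-1\Big).
$$

Either $\Sigma\ge k\ln(1/x)$, or $\Lambda\le1+2\sqrt{2\ln(1/x)}$. In the second case

$$
\ln(t_1/t_0)\ge\ln(1/x)-\ln\ln(1/x)-C_\varepsilon .
$$

Letting $x\to0$ and then $\varepsilon\to0$ proves the lower bound in Eq. (7). It also proves the lower bound in Eq. (6) for $x\le x_0$, where $x_0$ is an absolute constant.

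Now let $x\ge x_0$ and fix $\varepsilon=1/10$. Since $k\ln(1+1/x)\le1/\delta$, it suffices to show that $\Sigma\ge c/\delta$. We may assume $\Sigma\le1/\delta=k/x$. Then $\Lambda\le1+\sqrt2\,(1+x_0^{-1/2})$, so $t_1\ge t_*$ for an absolute constant $t_*>0$.

Suppose that $\delta\le\delta_0:=\varepsilon^2t_*/4$. By Eq. (10), we have $e_t\le4x/t_*\le\varepsilon^2k$ on a subset of $[t_*/2,t_*]$ of measure at least $t_*/4$. On this subset Eq. (13) applies and gives $\sigma_t\ge ck/x=c/\delta$, as required.

For $\delta_0<\delta\le\delta_1$, Eq. (8) bounds $\Sigma$ below by a positive constant depending only on $\delta_1$. This completes the lower bounds. ∎

*Proof of Theorem 2.*—It suffices to bound each diagonal entry of $\mathcal F_1$, so let $k=1$. We may assume $\Sigma\le1$ and $\eta\ge1/2$. Write $\nabla_B=B^\top\nabla$. We compare the learner with a reversible process built from its time-averaged density $\bar p=\int_0^1p_t\,dt$.

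By Eq. (19), $\|p_t-p_1\|_{L^1}\le\sqrt{\Sigma/2}\,\ln(1/t)$. Hence

$$
\|\bar p-p_1\|_{L^1}\le\sqrt{\Sigma/2},\qquad\int_0^1\|p_t-\bar p\|_{L^1}\,dt\le\sqrt{2\Sigma}. \tag{20}
$$

Let $\bar u=\bar p^{-1}\int_0^1p_tu_t\,dt$. Jensen's inequality gives $\int|\bar u|^2\bar p\le\Sigma/2$. The current is linear in the density, so

$$
L=-S+\bar u\cdot\nabla_B,\qquad Sg=-\frac1{2\bar p}\nabla\!\cdot(\bar pD\nabla g).
$$

Take the Friedrichs extension of $S$ in $L^2(\bar p)$. Its quadratic form is $\frac12\int|\nabla_Bg|^2\bar p$, its form domain contains $\mathcal P$, and $e^{-tS}$ contracts the supremum norm [21].

Let $R\ge1$, and let $f$ be smooth and compactly supported with $|f|\le R$ and $\|f\|\le1$. Set

$$
g_t=P_{1-t}f,\qquad \hat g_t=e^{-(1-t)S}f,\qquad h_t=g_t-\hat g_t,\qquad M(g)^2=\int_0^1\!\!\int|\nabla_Bg_t|^2\bar p\,dt .
$$

Then $|h|\le2R$, $h_1=0$ and $M(\hat g)\le R$. Testing the equation $\partial_th=Sh-\bar u\cdot\nabla_Bg$ against $h$ gives

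$$
\tfrac12M(h)^2\le2R\sqrt{\Sigma/2}\,M(g)\le R\sqrt{2\Sigma}\,[M(h)+R].
$$

Thus $M(h)\le5R\Sigma^{1/4}$ and $M(g)\le6R$.

The Itô isometry gives $\langle X_1f(\theta_1)\rangle=\int_0^1\!\int(V\nabla_Bg_t)\,p_t\,dt$. By Cauchy–Schwarz and Eqs. (18) and (20), replacing $p_t$ by $\bar p$ changes this integral by at most $(2\Sigma)^{1/4}\sqrt{37}\,R\le8R\Sigma^{1/4}$. Replacing $g$ by $\hat g$ then changes it by at most $M(h)$. By the spectral theorem and Eq. (5), what remains is at most

$$
\Big\|\nabla_B\frac{1-e^{-S}}Sf\Big\|_{L^2(\bar p)}\le\sqrt{\eta_c}\,\|f\|_{L^2(\bar p)}\le\sqrt{\eta_c}+R\Sigma^{1/4}.
$$

Therefore $\langle X_1f(\theta_1)\rangle\le\sqrt{\eta_c}+14R\Sigma^{1/4}$.

By approximation, this also holds when $f$ is $s/\sqrt\eta$ clipped to $[-R,R]$. We use $(|y|-R)_+\le y^2/4R$ and $\langle|s|^3\rangle_1\le\langle|X_1|^3\rangle<2$. They show that for this $f$ the left-hand side is at least $\sqrt\eta-1/R$. Taking $R=\Sigma^{-1/8}$, or $R\to\infty$ if $\Sigma=0$, proves Eq. (8). ∎

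*Lower bound in Theorem 3.*—Some component of $Z$ has efficiency above $1-\delta$, so again let $k=1$. Suppose $\delta\le1/200$ and put $h=100\delta$.

By Eq. (9) and stationarity, both $X_1-s(\theta_1)$ and $X_{1+h}-X_h-s(\theta_{1+h})$ have mean square at most $\delta$. Subtract them and condition on the history up to time $1$. The Markov property yields a function $y$ with

$$
\langle(X_h-y(\theta_1))^2\rangle\le4\delta .
$$

It follows that $\langle X_h\operatorname{sign}y(\theta_1)\rangle\ge\sqrt{2h/\pi}-4\sqrt\delta>\sqrt h/3$. Choose a smooth, compactly supported $f$ with $|f|\le1$ and $\langle X_hf(\theta_1)\rangle\ge\sqrt h/3$. For the associated $g_t$ and $J_t$, the Itô isometry and Cauchy–Schwarz give $\int_0^h\langle|J_t|^2\rangle_t\,dt\ge1/9$.

A stationary current is divergence-free, so $\langle g_tJ_tu\rangle_t=\frac12\int j\cdot\nabla g_t^2=0$. Equations (11) and (12) with $q=g_t$ then give $\langle|J_t|^2\rangle_t\le2(1+\sqrt{2\Sigma})$ for $t\le1/2$. Hence

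$$
1800\,\delta\,(1+\sqrt{2\Sigma})\ge1 .
$$

This proves $\Sigma\ge c\delta^{-2}$ for $\delta\le1/3600$. Theorem 2 covers the remaining $\delta\le\delta_1$. ∎

## Supplementary Material

### S.I. Integrator with radial noise

#### A. Efficiency

Let $x=k\delta$. The variance rate of the extra noise in Eq. (15) is

$$
\omega(r)=\frac{x\,b\,r}{(r+\delta)^{3/2}(r+b)^{3/2}} .
$$

At $Z=0$, the generator acts on functions of $r$ as

$$
L=\Big(1+\frac\omega k\Big)\partial_r+\frac{2r(1+\omega)}k\,\partial_r^2 . \tag{S.1}
$$

We have $\delta/b=\max(1/k,\delta)\le1/10$. For $z\ge0$ we also have $z(1+z)^{-3/2}<0.39$ and $z^{1/2}(1+z)^{-5/2}<0.29$. These bounds, and direct integration and differentiation of $\omega$, give

$$
\frac\omega k\le\frac18,\qquad\frac{\omega\,r}{k(r+b)}\le\frac1{30},\qquad\int_0^\infty\omega\,dr\le2x,\qquad-\frac12-\frac{3r}{2(r+b)}\le\frac{r\omega'}\omega\le1 . \tag{S.2}
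$$

For $\Omega(r)=\int_0^r\omega$, it follows that

$$
L\Omega\ge\omega\Big[1-\frac1k-\frac{3(1+\omega)r}{k(r+b)}\Big]\ge\omega\Big[1-\frac4k-\frac1{10}\Big]\ge\frac\omega2 .
$$

Since $0\le\Omega\le2x$, we obtain $\int_0^1\langle\omega\rangle_t\,dt\le4x$. In this model $X=W$, and so

$$
\langle|\theta_1-X_1|^2\rangle=\langle|\theta_0|^2\rangle+\int_0^1\langle\omega\rangle_t\,dt\le5k\delta .
$$

Equation (9) gives $\eta\ge1-5\delta$.

#### B. Entropy production

The dynamics and $p_0$ are rotation invariant. Equation (S.1) shows that the current vanishes for the rotation-invariant measure $m$ whose density in $\ell=\ln r$ is $e^{\Theta(\ell)}$, where

$$
\frac{d\Theta}{d\ell}=\frac12+\frac{k-1}{2(1+\omega)}-\frac{r\omega'}{1+\omega}.
$$

On $\mathbb R^k$, this measure has a smooth density bounded above and below. By Eq. (S.2) and $k\ge10$,

$$
1\le\frac{d\Theta}{d\ell}\le\frac52+\frac k{2(1+\omega)} . \tag{S.3}
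$$

Detailed balance gives $j_t=-\frac12p_tD\nabla\ln(p_t/m)$. Therefore $\Sigma=\mathcal K_0-\mathcal K_1$, with $\mathcal K_t=\int p_t\ln(p_t/m)$. By rotation invariance, $\mathcal K_t$ can be computed from the law of $\ell_t$.

The density of $\ell_0$ is at most $3/2$, because that of $\ln\zeta$ is. Thus $\mathcal K_0\le\ln\frac32-\langle\Theta(\ell_0)\rangle$.

For the final time, let $\ell^+=\max(\ell,0)$ and $\psi(\ell)=\Theta(\ell^+)-\Theta(0)+\ell^+$. The Gibbs inequality and the lower bound in Eq. (S.3) give

$$
-\mathcal K_1\le\langle\psi(\ell_1)\rangle+\ln\int e^{\Theta-\psi}d\ell\le\langle\Theta(\ell_1^+)+\ell_1^+\rangle+\ln2 .
$$

From $Lr\le9/8$ and $Lr^2\le4r$ we obtain $\langle r_1^2\rangle\le C$. Moreover, $\langle\delta/r_0\rangle=\langle\zeta^{-1}\rangle\,k/(k-2)\le C$. The upper bound in Eq. (S.3) now yields

$$
\Sigma\le C\ln\frac1\delta+\frac k2\Big\langle\int_{\min(r_0,1)}^{\max(r_1,1)}\frac{dr}{r(1+\omega)}\Big\rangle .
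$$

The definition of $\omega$ gives

$$
\frac1{1+\omega}\le\begin{cases}4(b/x)\big(\sqrt{r/b}+\delta/r\big),&r\le b,\\[1mm] 1,&b\le r\le1,\\[1mm] 8(b/x)\,r^2,&r\ge1 .\end{cases}
$$

The integral is therefore at most $\ln(1/b)+4(b/x)(2+\delta/r_0+r_1^2)$. Since $kb/x=\min(k,1/\delta)$, Eq. (16) follows.

#### C. Upper bounds in Theorem 1

The function $U=k\ln(1+1/k\delta)$ increases with $k$. It satisfies $U\ge\ln(1+1/\delta)$ and $U\ge(\ln2)\min(k,1/\delta)$. For $k<10$, Eq. (14) gives $\Sigma_*\le5U$. For $k\ge10$, Eq. (16) with $\delta/6$ in place of $\delta$ gives $\Sigma_*\le CU$. This proves Eq. (6).

Now let $x=k\delta\to0$. If $k\le\ln(1/x)$, Eq. (14) gives

$$
\Sigma_*\le\tfrac k2\,[\ln(1/x)+\ln\ln(1/x)+1].
$$

Otherwise $k\ge10$ and $\ln(1/\delta)=\ln k+\ln(1/x)\le2k$. Equation (16), again with $\delta/6$, then gives $\Sigma_*\le\frac k2[\ln(1/x)+C]$. This proves Eq. (7). ∎

### S.II. Stationary learner

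#### A. Construction

Let $K(\phi)\propto(\sin\pi n\phi/\sin\pi\phi)^4$ be the Jackson kernel [22], normalized by $\int_0^1K=1$. It is an even, nonnegative trigonometric polynomial with nonnegative Fourier coefficients $\hat K_i$. It satisfies

$$
K\le Cn,\qquad|K''|\le Cn^3,\qquad\int_{-1/2}^{1/2}|\phi|\,K(\phi)\,d\phi\le C/n . \tag{S.4}
$$

Let $\Psi$ have the constant component $\Psi^0=2$ and the components $(8\hat K_i)^{1/2}\cos2\pi i\phi$ and $(8\hat K_i)^{1/2}\sin2\pi i\phi$ for $1\le i\le2n-2$. Then $\Psi(\phi)^\top\Psi(\phi')=4K(\phi-\phi')$.

In Eq. (17), start $\phi$ uniformly and all weights as independent standard Gaussians. The current of this distribution vanishes in every weight direction and has unit velocity along $\phi$. The distribution is therefore stationary, and $\Sigma=n^2$ for every $k$. It remains to bound the efficiency for one component of $Z$.

#### B. Efficiency

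Let $y_t=\partial_Z\theta_t$ and $w_t=1-\frac12\Psi(\phi_t)^\top y_t$. Then $\dot y=\Psi w$ and $y_0=0$. Put

$$
\rho(t)=2\langle w_t\rangle,\qquad A=\langle y_1^0\rangle=\int_0^1\rho\,dt .
$$

The coordinate $\theta^0$ has unit variance, so the Cramér–Rao inequality gives $\eta\ge A^2\ge1-2(1-A)$.

A direct calculation gives $\frac d{dt}|y|^2=1-(2w-1)^2$. By Jensen's inequality,

$$
\int_0^1(\rho-1)^2dt\le1-\langle|y_1|^2\rangle\le1-A^2\le2(1-A). \tag{S.5}
$$

Next, $w_t=1-2\int_0^tK(\phi_t-\phi_\tau)\,w_\tau\,d\tau$, and $\phi_t-\phi_\tau$ is independent of $w_\tau$. With $\xi_t=t+\sqrt2\,W_t^0/n$, averaging gives

$$
\rho(t)+2\int_0^t\langle K(\xi_{t-\tau})\rangle\,\rho(\tau)\,d\tau=2 .
$$

Set $\beta(t)=2\int_0^t\langle K(\xi_\tau)\rangle\,d\tau-1$. Integrating the last equation over $[0,1]$ and using Eq. (S.5), we find

$$
2(1-A)=\int_0^1\rho(t)\,\beta(1-t)\,dt\le\|\beta\|_{L^1}+\sqrt{2(1-A)}\,\|\beta\|_{L^2}.
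$$

Consequently,

$$
1-A\le\|\beta\|_{L^1}+\tfrac12\|\beta\|_{L^2}^2 . \tag{S.6}
$$

Let $H(z)=\int_0^zK$ for $z\in\mathbb R$. Itô's formula, applied to $H$ and then to $K$, gives

$$
\int_0^t\langle K(\xi_\tau)\rangle d\tau=\langle H(\xi_t)\rangle-\frac{\langle K(\xi_t)\rangle-K(0)}{n^2}+\frac1{n^4}\int_0^t\langle K''(\xi_\tau)\rangle d\tau .
$$

By Eq. (S.4), $\beta(t)=2\langle H(\xi_t)\rangle-1+O(1/n)$. Since $|H(z)|\le|z|+1$, the function $\beta$ is bounded uniformly in $n$.

Let $\gamma=\max_{t\le1}|\xi_t-t|$, so that $\langle\gamma\rangle\le C/n$. The function $H$ is nondecreasing and obeys $H(z+1)=H(z)+1$. Hence

$$
\int_0^1|H(\xi_t)-H(t)|\,dt\le\int_0^1[H(t+\gamma)-H(t-\gamma)]\,dt=2\gamma .
$$

In addition, $\int_0^1|H(t)-\frac12|\,dt=\int_{-1/2}^{1/2}|\phi|K\,d\phi\le C/n$. Thus $\|\beta\|_{L^1}$ and $\|\beta\|_{L^2}^2$ are both $O(1/n)$, and Eq. (S.6) gives $\eta\ge1-C/n$. Choosing $n$ of order $1/\delta$ proves the upper bound in Theorem 3. ∎
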